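\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Capture times in Cops and Robbers games\\ with a Markovian robber}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

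\begin{abstract}
In the probabilistic Cops and Robbers games of Simard, Desharnais and Laviolette, a visible robber may move along the edges of a graph according to an arbitrary Markov kernel. We ask how long she can survive when this kernel is chosen in her favour. Over connected undirected graphs with at most $n$ vertices and diameter at most $D$, where $2\le D\le n$, we show that the largest expected capture time for one cop lies between $\Omega(\sqrt{nD})$ and $O\big(\sqrt{nD\ln\ln(16n/D)}\big)$. The upper bound holds against every robber who does not react to the cop, even if he does not know her law. We obtain corresponding bounds on the number of cops needed to win with a given probability within a given, not too short, time. For the drunk robber, whose kernel is uniform, we show that the worst case is $\Theta(D+\sqrt n)$. This refines the bound $n+o(n)$ of Komarov and Winkler.
\end{abstract}

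\tableofcontents

\section{Introduction}

The game of Cops and Robbers goes back to Quilliot \cite{Quilliot} and to Nowakowski and Winkler \cite{NW}. The players see each other and take turns moving along the edges of a graph, and the cops win when one of them occupies the robber's vertex. A robber who reacts to her pursuers can often escape a single cop forever, which led Aigner and Fromme \cite{AF} to ask how many cops are needed.

Against a robber who moves at random one cop is enough, and the interesting quantity becomes time. Kehagias and Pra\l{}at \cite{KP} studied the \emph{drunk} robber, who performs a simple random walk. Komarov and Winkler \cite{KW} proved that on a connected graph with $n$ vertices she is captured in expected time at most $n+o(n)$. They also observed that no function of the diameter alone bounds this time.

Simard, Desharnais and Laviolette \cite{SDL} placed these games in a common framework, that of Generalized Probabilistic Cops and Robbers (GPCR) games. In one of their examples \cite[Section~3.4]{SDL}, the uniform steps of the drunk robber are replaced by an arbitrary Markov kernel $\phi$ on the graph. They compute the probability $w_t^\phi$ of a capture within $t$ turns by a recursion, and show that such a robber is never harder to capture than an adversary. They also introduce the $(p,t)$-cop number, the number of cops needed to win with probability $p$ within $t$ turns. Their comparison gives no information on graphs where the adversary escapes, and it suggests the following question.

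\begin{quote}
\emph{How long does the robber survive with the best kernel $\phi$, and how much better than a drunk robber can she do?}
\end{quote}

Two earlier results give upper bounds. Let $D$ be the diameter. Adler, R\"acke, Sivadasan, Sohler and V\"ocking \cite{Adler} capture any robber who cannot see the cop in expected time $O(n\log D)$, and their cop does not need to see her either. Recently, in his proof of the weak Meyniel conjecture, Erde \cite{Erde} showed that a cop who sees such a robber captures her with probability $\Omega(n^{-1/2})$ within $O(D\log n)$ turns. He reports that Geneson \cite{Geneson} independently used similar methods. Repeating Erde's strategy gives expected time $O(D\sqrt n\log n)$.

We show that the answer is $\sqrt{nD}$, up to a factor of order $\sqrt{\ln\ln(16n/D)}$ that we have not been able to remove. Here and below, the worst case is taken over connected undirected graphs with at most $n$ vertices and diameter at most $D$, where $2\le D\le n$. The upper bound, Theorem~\ref{thm:upper}, improves on both earlier ones. It is always $O(n)$, and it is $o(n)$ whenever $D=o(n)$. The lower bound, Theorem~\ref{thm:lower}, comes from a network of long corridors joined by algebraic junctions.

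The drunk robber can do much worse. Theorem~\ref{thm:drunk} states that a cop who starts at distance $d$ captures her in expected time $d+O(\sqrt{d\ln n}+\sqrt n)$, so her worst case is $\Theta(D+\sqrt n)$. When $D$ is about $\sqrt n$, for instance, a drunk robber lasts $O(n^{1/2})$ turns on every graph, while a suitable kernel on a suitable graph lasts $\Omega(n^{3/4})$ turns.

Section~\ref{sec:general} defines the game and proves the general upper bound. Section~\ref{sec:concrete} turns to concrete robbers and contains the lower bound and the analysis of the drunk robber. Section~\ref{sec:conclusion} lists the questions that remain.

\section{A general bound for oblivious robbers}\label{sec:general}

Throughout, $n$ and $D$ are integers with $2\le D\le n$, and $\cC(n,D)$ is the class of connected undirected graphs $G=(V,E)$ with at most $n$ vertices and diameter at most $D$. We write $N[x]$ for the closed neighbourhood of $x$. Walks are allowed to stay in place. All implicit constants are absolute, and we make no attempt to optimize them. We set
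\[
\ell_1=\ln(16n/D),\qquad \ell_2=\ln \ell_1 .
\]
Both numbers are larger than $1$.

\subsection{The game}

\begin{definition}\label{def:game}
An \emph{oblivious robber} on $G$ is a random infinite walk $X_0,X_1,\dots$ with an arbitrary law. A cop starts on a given vertex $Y_0$. In turn $t\geq1$ he moves to a vertex $Y_t\in N[Y_{t-1}]$, and then the robber moves to $X_t$. His move may depend on $X_0,\dots,X_{t-1}$ and on random choices that are independent of the robber's walk.

The \emph{capture time} $T$ is $0$ if $Y_0=X_0$, and is otherwise the first $t\geq1$ with $Y_t\in\{X_{t-1},X_t\}$. With several cops, $T$ is the smallest of their capture times.
\end{definition}

It is convenient to let all players keep moving after a capture. We write $\cF_t$ for the $\sigma$-algebra generated by $X_0,\dots,X_t$.

\begin{example}[\textbf{Markovian robber}]
A \emph{kernel} $\phi$ assigns to each vertex $x$ a distribution $\phi_x$ on $N[x]$, and the robber draws $X_{t+1}$ from $\phi_{X_t}$. This is a GPCR game. By \cite{SDL}, the best probability of capture within $t$ turns, with the cop on $y$ and the robber on $x$, is given by $w_0^\phi(y,x)=\mathbf 1_{y=x}$ and
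\[
w_t^\phi(y,x)=
\begin{cases}
1,&\text{if }x\in N[y],\\
\displaystyle\max_{y'\in N[y]}\sum_{x'\in N[x]}\phi_x(x')\,w_{t-1}^\phi(y',x'),&\text{otherwise.}
\end{cases}
\]
\end{example}

\begin{example}[\textbf{Drunk robber}]
The robber is \emph{drunk} if $\phi_x$ is uniform on $N[x]$ for all $x$, as in \cite{SDL}, or uniform on $N[x]\setminus\{x\}$ for all $x$, as in \cite{KP,KW}. Our results hold under both conventions.
\end{example}

\begin{definition}
Let the cops choose their initial vertices, and then let the robber choose hers and follow $\phi$. We write $\operatorname{ct}(G,\phi)$ for the expected capture time with one cop when all choices are optimal. The \emph{$(p,t)$-cop number} $c_{p,t}(G,\phi)$ is the least number of cops that can ensure $\Prob(T\le t)\geq p$.
\end{definition}

Unlike \cite{SDL}, we do not count the initial placement as a turn. We can now state the upper bound.

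\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. On any $G\in\cC(n,D)$, and from any initial positions, $k\geq1$ cops have a randomized strategy such that, for every oblivious robber and every $t\geq CD\ell_1\ell_2$,
\[
\Prob(T>t)\le\exp\left(-\frac{kt}{C\sqrt{nD\ell_2}}\right).
\]
In particular, one cop achieves $\E T=O(\sqrt{nD\ell_2})$.
\end{theorem}

Taking $k=1$ bounds $1-w_t^\phi(y,x)$ for all kernels and all positions.

In the proof we first assume that there is one cop and that he knows the robber's law. He follows a discounted version of the recursion $w_t^\phi$. Suppose that its value at a fixed vertex is usually about $e^{-\Lambda}$. The value is $1$ next to the robber, so at every turn its logarithm has to fall by $\Lambda$, and we will see that it does so along her future route. These falls add up to about $\Lambda$ for each vertex that she visits, and the visit itself contributes another $\Lambda$. On the other hand, a martingale inequality shows that $r$ vertices out of $n$ can collect only about $\ln(n/r)$ each. Hence $e^{-\Lambda}$ is at least of order $\sqrt{r/n}$, where $r$ is the time scale of the discount.

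\subsection{A discounted recursion}

Fix $G\in\cC(n,D)$, an oblivious robber and the vertex $Y_0$. We use the parameters
\begin{align*}
K&=2+\lceil\log_2(120+\ell_1)\rceil, & r&=(2K+2)D, & \beta&=e^{-1/r},\\
\theta&=1+n/r, & \Lambda&=120+\tfrac12\ln\theta, & M&=\lceil r\Lambda\rceil,
\end{align*}
and the horizon $H=M+3r$. They satisfy
\begin{equation}\label{eq:parameters}
r\geq8D,\qquad 2^{K-1}>\Lambda,\qquad H+1\le2r\Lambda\le 2M,\qquad r=\Theta(D\ell_2),\qquad \Lambda=O(\ell_1).
\end{equation}
For $0\le t\le H$ and $y\in V$, define the $\cF_t$-measurable variable $f_t(y)\in[0,1]$ by
\begin{equation}\label{eq:recursion}
f_t(y)=
\begin{cases}
1,&\text{if }y\in N[X_t],\\
0,&\text{if }y\notin N[X_t]\text{ and }t=H,\\
\displaystyle\beta\max_{z\in N[y]}\E[f_{t+1}(z)\mid\cF_t],&\text{otherwise.}
\end{cases}
\end{equation}
In the \emph{discounted strategy}, the cop steps onto the robber if he can, and otherwise moves to a vertex $z$ that attains the maximum in \eqref{eq:recursion}.

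We study $f_t$ on a logarithmic scale. Fix any vertex $o$ and put
\[
u_t(y)=1+(e^\Lambda-1)f_t(y),\qquad h_t(y)=\ln u_t(y),\qquad \eta_t=h_t(o).
\]
Thus $0\le h_t\le\Lambda$, and $h_t=\Lambda$ on $N[X_t]$. By \eqref{eq:recursion}, we have $\beta\,\E[f_{t+1}(z)\mid\cF_t]\le f_t(y)$ whenever $z\in N[y]$ and $t<H$. The same holds for $u$, because $\beta\le1$. Iterating along a walk from $y$ to $z$ gives
\begin{equation}\label{eq:super}
\beta^j\,\E[f_{t+j}(z)\mid\cF_t]\le f_t(y)
\quad\text{and}\quad
\beta^j\,\E[u_{t+j}(z)\mid\cF_t]\le u_t(y)
\end{equation}
whenever $\dist(y,z)\le j$ and $t+j\le H$.

The next lemma shows that it is enough to bound the values at $o$ from below.

\begin{lemma}\label{lem:convert}
Under the discounted strategy,
\[
\sum_{t=D}^H\E\eta_t\le5re^\Lambda\,\Prob(T\le H+1).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first time $t$ with $Y_t\in N[X_t]$, and let $P=\Prob(\tau\le H)$. Then $P\le\Prob(T\le H+1)$. For $t<H$, on the event $\{t<\tau\}$, we have
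\[
\E[f_{t+1}(Y_{t+1})\mid\cF_t]=\beta^{-1}f_t(Y_t)\geq(1+1/r)f_t(Y_t).
\]
The process $f_t(Y_t)$, stopped at $\tau$, is nonnegative and has expectation $P$ at time $H$. Summing its expected increments gives
\[
\sum_{t<H}\E\big[f_t(Y_t)\mathbf 1_{t<\tau}\big]\le rP .
\]
Now let $t\le H-D$. Since $\eta_{t+D}\le e^\Lambda f_{t+D}(o)$ and $\beta^{-D}\le3$, inequality \eqref{eq:super} gives $\E[\eta_{t+D}\mid\cF_t]\le3e^\Lambda f_t(Y_t)$. We use this bound on $\{t<\tau\}$, and the bound $\eta_{t+D}\le\Lambda$ on the complement, which has probability at most $P$. The sum in the statement is therefore at most $(3re^\Lambda+H\Lambda)P$. Finally, $H\Lambda\le2r\Lambda^2\le2re^\Lambda$.
\end{proof}

\subsection{The slack of a vertex}

\begin{definition}
The \emph{slack} of $y$ at time $t$ is $\sigma_t(y)=h_t(y)-\min_{z\in N[y]}h_t(z)\geq0$.
\end{definition}

We need one lower bound and one upper bound on sums of slacks.

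\begin{lemma}\label{lem:walk}
If $y_0,\dots,y_m$ is a walk and $y_0,\dots,y_{m-1}$ belong to a set $U$, then
\[
\sum_{y\in U}\sigma_t(y)\geq h_t(y_0)-h_t(y_m).
\]
\end{lemma}

\begin{proof}
The walk contains a path from $y_0$ to $y_m$ without repeated vertices. For each of its steps, from $y$ to $y'$, we have $y\in U$ and $\sigma_t(y)\geq h_t(y)-h_t(y')$. Add these inequalities.
\end{proof}

\begin{lemma}\label{lem:budget}
Fix a time $s$ with $3D\le s<H$. Let $U$ be a random set of at most $2r$ vertices, and for each $y\in U$ let $t(y)$ be a random time with $s<t(y)\le\min(s+2r,H)$. Both may depend on the whole walk of the robber. Then
\begin{multline*}
\E\sum_{y\in U}\Big(h_{s-2D}(y)+h_{s-D}(y)+h_{t(y)}(y)+\sum_{s<i<t(y)}\sigma_i(y)\Big)\\
\le\E|U|\ln\theta+7r+2r\sum_{j=1}^3\E\eta_{s-jD}.
\end{multline*}
\end{lemma}

\begin{proof}
For a fixed vertex $y$ and $s<t\le H$, define $W_t(y)>0$ by
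\[
\ln W_t(y)=h_{s-2D}(y)+h_{s-D}(y)+h_t(y)+\sum_{s<i<t}\sigma_i(y)-\sum_{j=1}^3\eta_{s-jD}-\frac{3D+t-s}{r}.
\]
Its first value is
\[
W_{s+1}(y)=\frac{\beta^Du_{s-2D}(y)}{u_{s-3D}(o)}\cdot\frac{\beta^Du_{s-D}(y)}{u_{s-2D}(o)}\cdot\frac{\beta^{D+1}u_{s+1}(y)}{u_{s-D}(o)}.
\]
Applying \eqref{eq:super} to the three factors, from right to left, gives $\E W_{s+1}(y)\le1$. Moreover,
\[
\frac{W_{t+1}(y)}{W_t(y)}=\frac{\beta\,u_{t+1}(y)}{\min_{z\in N[y]}u_t(z)},
\]
and by \eqref{eq:super} this ratio has conditional expectation at most $1$ given $\cF_t$. Hence $W_t(y)$ is a nonnegative supermartingale.

Let $W^*(y)=\max_tW_t(y)$. Ville's maximal inequality for nonnegative supermartingales gives $\Prob(W^*(y)\geq v)\le1/v$ for $v>0$. Writing $\ln^+$ for the positive part of the logarithm, we get
\[
\E\sum_{y\in V}\ln^+\frac{W^*(y)}{\theta}\le n\int_0^\infty\frac{dv}{\theta e^v}=\frac n\theta\le r .
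\]
For every outcome, the summand indexed by $y$ in the statement is at most
\[
\ln\theta+\ln^+\frac{W^*(y)}\theta+3+\sum_{j=1}^3\eta_{s-jD},
\]
because $3D+t(y)-s\le3r$. Sum over $y\in U$ and take expectations.
\end{proof}

\subsection{A lower bound on the recursion}

We now apply the two lemmas to stretches of the robber's walk.

\begin{proposition}\label{prop:main}
We have $\sum_{t=D}^H\E\eta_t>M$.
\end{proposition}

\begin{proof}
Suppose that the sum is at most $M$. For random variables $Z_p$ indexed by a time $p$, write
\[
\avg{Z_p}=\frac1M\sum_{p=2r}^{2r+M-1}\E Z_p .
\]
For $l\geq0$ put $\gamma_l=\avg{h_p(X_{p+l})}$. For every integer $i$ with $|i|\le r$,
\begin{equation}\label{eq:shift}
\avg{\eta_{p+i}}\le1
\qquad\text{and}\qquad
\big|\avg{h_{p+i}(X_{p+i+l})}-\gamma_l\big|\le\frac{r\Lambda}M\le1 .
\end{equation}
The first inequality is our assumption. The second holds because the shift replaces at most $r$ of the $M$ terms, each of which lies in $[0,\Lambda]$.

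Let $U_p=\{X_{p+1},\dots,X_{p+r}\}$ and $\rho=\avg{|U_p|}\le r$. For $y\in U_p$, let $t_p(y)$ be the last time in $\{p+1,\dots,p+r\}$ at which the robber is on $y$. Then $h_{t_p(y)}(y)=\Lambda$.

We will apply Lemma~\ref{lem:budget} with $s=p-jD$, where $1\le j\le2K-1$, and with times $t(y)$ in $\{p+1,\dots,p+r\}$. Since $s-3D\geq p-r$, its hypotheses on the times hold. By \eqref{eq:shift}, its right-hand side has average at most
\begin{equation}\label{eq:rhs}
\avg{|U|}\ln\theta+13r .
\end{equation}

\medskip\noindent\emph{Step 1: the robber visits many distinct vertices.}
Let $Q_p$ be the vertex set of a shortest path from $X_{p+r}$ to $o$. Take $j=1$ and $U=U_p\cup Q_p$, so that $|U|\le|U_p|+D\le2r$. Put $t(y)=p+r$ on $Q_p$, and $t(y)=t_p(y)$ on the rest of $U$.

At least $|U_p|-D$ vertices of $U$ satisfy $h_{t(y)}(y)=\Lambda$. For $p\le i<p+r$, the set $\{y\in U:t(y)>i\}$ contains a walk from $X_{i+1}$ to $o$, and $h_i(X_{i+1})=\Lambda$. By Lemma~\ref{lem:walk}, the total slack of this set at time $i$ is at least $\Lambda-\eta_i$. All other terms in Lemma~\ref{lem:budget} are nonnegative, so
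\[
(\rho-D)\Lambda+r(\Lambda-1)\le(\rho+D)\ln\theta+13r .
\]
Since $\ln\theta\le2\Lambda$, $D\le r/8$ and $\Lambda\geq120$, it follows that
\begin{equation}\label{eq:range}
\rho\geq r-3D-\frac{14r}\Lambda\geq\frac r2 .
\end{equation}

\medskip\noindent\emph{Step 2: a recurrence.}
For $1\le j\le2K+1$, define
\[
\Phi_j=\Big\langle\sum_{y\in U_p}h_{p-jD}(y)\Big\rangle\in[0,r\Lambda].
\]
Fix $j\le2K-1$, and now take $U=U_p$ and $t(y)=t_p(y)$. We apply Lemma~\ref{lem:walk} to the robber's own walk, up to time $p+r+1$. The total slack at time $i$ of the set $\{y\in U_p:t_p(y)>i\}$ is at least
\[
\begin{cases}
h_i(X_{p+1})-h_i(X_{p+r+1}),&\text{if }p-jD<i<p,\\
\Lambda-h_i(X_{p+r+1}),&\text{if }p\le i<p+r.
\end{cases}
\]
Sum over $i$ and average over $p$. The sum has fewer than $3r$ terms of the form $h_i(X_{i+l})$. By \eqref{eq:shift}, the slacks therefore contribute at least
\[
r\Lambda+\sum_{l=2}^{jD}\gamma_l-\sum_{l=2}^{jD+r}\gamma_l-3r
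=r\Lambda-\sum_{l=jD+1}^{jD+r}\gamma_l-3r .
\]
Using \eqref{eq:shift} again, and bounding the term of each repeated visit by $\Lambda$, we have
\[
\sum_{l=jD+1}^{jD+r}\gamma_l
\le\Big\langle\sum_{i=1}^rh_{p-jD}(X_{p+i})\Big\rangle+r
\le\Phi_j+(r-\rho)\Lambda+r .
\]
So the slacks contribute at least $\rho\Lambda-\Phi_j-4r$. The other three terms in Lemma~\ref{lem:budget} contribute exactly $\Phi_{j+2}+\Phi_{j+1}+\rho\Lambda$. Comparing with \eqref{eq:rhs} gives
\[
\Phi_j\geq\Phi_{j+1}+\Phi_{j+2}+\rho(2\Lambda-\ln\theta)-17r .
\]
Now $2\Lambda-\ln\theta=240$, so \eqref{eq:range} yields
\begin{equation}\label{eq:fibonacci}
\Phi_j\geq\Phi_{j+1}+\Phi_{j+2}+r\qquad(1\le j\le2K-1).
\end{equation}

\medskip\noindent\emph{Step 3: the contradiction.}
By \eqref{eq:fibonacci}, we have $\Phi_{2K-1}\geq r$, and $\Phi_j\geq2\Phi_{j+2}$ for $j\le2K-3$. Thus $\Phi_1\geq2^{K-1}r>r\Lambda$, which is impossible.
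\end{proof}

\subsection{Strategies that do not depend on the robber}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B=H+1$ and $\pi=B/(10re^\Lambda)$. By Lemma~\ref{lem:convert}, Proposition~\ref{prop:main} and \eqref{eq:parameters}, for every oblivious robber and every $Y_0$ there is a strategy with $\Prob(T\le B)\geq\pi$.

Fix $Y_0$ and consider the finite zero-sum game in which one player chooses a walk of $B$ steps and the other chooses a deterministic cop strategy for $B$ turns. The payoff is $1$ if $T\le B$ and $0$ otherwise. A mixed strategy of the first player is an oblivious robber, once we let her stand still after time $B$. By von Neumann's minimax theorem, the cop thus has a randomized strategy that captures each fixed walk within $B$ turns with probability at least $\pi$.

Let each of the $k$ cops play such a strategy in consecutive blocks of $B$ turns, starting from his current vertex and using fresh independent randomness. For every fixed walk and every $t\geq B$,
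\[
\Prob(T>t)\le(1-\pi)^{k\lfloor t/B\rfloor}\le\exp\left(-\frac{kt}{20re^\Lambda}\right).
\]
Averaging over the walk gives the same bound for every oblivious robber. By \eqref{eq:parameters}, $B=O(D\ell_1\ell_2)$. Since $r=O(D\ell_2)=O(n)$, we also have
\[
re^\Lambda=e^{120}\sqrt{r(n+r)}=O(\sqrt{nD\ell_2}).
\]
This proves the tail bound. The bound on $\E T$ follows because $D\ell_1\ell_2=O(\sqrt{nD\ell_2})$.
\end{proof}

\subsection{Erde's interception lemma}

The result closest to Theorem~\ref{thm:upper} is \cite[Lemma~3.3]{Erde}. It states that, for any law on walks of $t$ steps in a connected graph of order $n$ and diameter $D$, a cop who chooses his initial vertex can capture with probability at least $n^{-1/2-D/(2t+1)}$. Erde's cop walks backwards along a prediction of the robber's route, and the exponent $1/2$ comes from averaging an information cost over the possible meeting times. Our summation of slacks along the route is a form of the same idea, and the passage from one law to all walks corresponds to his covering argument.

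The improvement has two sources. First, a single supermartingale for each vertex serves $r$ possible visiting times. This replaces $\ln n$ by $\ln(1+n/r)$, and hence $D\sqrt n$ by $\sqrt{nD}$. Second, the recurrence \eqref{eq:fibonacci} allows the time scale $r$ to be of order $D\ell_2$ instead of $D\log n$.

\section{Concrete robbers}\label{sec:concrete}

We first show that Theorem~\ref{thm:upper} is optimal up to the factor $\sqrt{\ell_2}$, even for Markovian robbers whose kernel is known to the cops.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $2\le D\le n$, some $G\in\cC(n,D)$ carries a kernel $\phi$ and a distribution of $X_0$ with the following properties. For all initial positions and strategies of $k$ cops, and all $t\geq D$,
\begin{equation}\label{eq:lower}
\Prob(T\le t)\le\frac{Ckt}{\sqrt{nD}} .
\end{equation}
Against one cop, $\E T\geq\sqrt{nD}/C$.
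\end{theorem}

The proof rests on the next two examples. In both, it is enough to consider one cop with a deterministic strategy, since we can condition on the cops' random choices and take a union bound over the cops.

\subsection{Example: Drunk Robber on a polarity graph}\label{sec:polarity}

This is a variant of the projective plane example of Komarov and Winkler \cite{KW}. For a prime $q$, the vertices of the polarity graph \cite{ERS} are the $q^2+q+1$ one-dimensional subspaces of $\mathbb F_q^3$, and two distinct vertices are adjacent when they are orthogonal. The graph has diameter $2$, its degrees are $q$ or $q+1$, and two distinct vertices have at most one common neighbour. In particular, $|N[x]\cap N[y]|\le3$ for $x\neq y$.

Let a drunk robber start on a uniform vertex. Then $X_0\in N[Y_0]$ with probability at most $3/q$. If $X_t\notin N[Y_t]$, then $Y_{t+1}\neq X_t$, so $X_{t+1}\in N[Y_{t+1}]$ with conditional probability at most $3/q$. Against $k$ cops we obtain
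\begin{equation}\label{eq:polarity}
\Prob(T\le t)\le\frac{3k(t+1)}q .
\end{equation}

\subsection{Example: Cop and Commuting Robber game}\label{sec:commuting}

Subdividing each edge of a polarity graph $L$ times produces about $q^3L$ vertices, which is too many to reach $\sqrt{nD}$. We use instead about $q^2$ junctions, with a long corridor between any two of them. The robber selects her next corridor in two consecutive steps. The junctions are designed so that a cop who waits to see both steps is too late.

Let $q=2m+1$ be an odd prime and let $L\geq1$. Put $S=\{1,\dots,m\}\subseteq\mathbb F_q$, $\cJ=S\times\mathbb F_q$ and $b=|\cJ|=mq$. For $J=(j_1,j_2)\in\cJ$, let $g_J(x)=x^4+j_1x^3+j_2x^2$.

\begin{definition}
The graph $G_{q,L}$ has one \emph{junction} for each $J\in\cJ$. This junction, which we also call $J$, consists of $b$ \emph{entrances} $\operatorname{in}(J,I)$ and $b$ \emph{exits} $\operatorname{out}(J,I)$, where $I\in\cJ$, and of $q^2$ \emph{switches} $v=(J,\xi,\zeta)$, where $\xi,\zeta\in\mathbb F_q$. For such a switch, set
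\[
\In(v)=\{(x,\,\zeta-\xi x):x\in S\},\qquad
\Out(v)=\{(x,\,g_J(x)+\xi x+\zeta):x\in S\}.
\]
\begin{enumerate}
\item The switch $v$ is adjacent to $\operatorname{in}(J,I)$ for $I\in\In(v)$, and to $\operatorname{out}(J,I)$ for $I\in\Out(v)$.
\item For all $J,I\in\cJ$, possibly equal, a path with $L$ edges and new interior vertices joins $\operatorname{out}(J,I)$ to $\operatorname{in}(I,J)$. This path, with its two ends, is a \emph{corridor}.
\end{enumerate}
The \emph{commuting robber} starts on a uniform entrance. From an entrance she moves to a uniform adjacent switch, and from a switch to a uniform adjacent exit. From any other vertex she takes one step towards the entrance at the end of her corridor.
\end{definition}

\begin{lemma}\label{lem:geometry}
The graph $G_{q,L}$ has at most $q^4(L+2)$ vertices and diameter at most $2L+8$. It also has the following properties.
\begin{enumerate}
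\item Each entrance is adjacent to $q$ switches. It shares exactly one of them with each exit of its junction, and at most one with any other entrance.
\item Every vertex is within distance $L$ of at most two junctions.
\item If $v$ is a switch and $y\neq v$ is any vertex, then at most eight junctions in $\Out(v)$ are within distance $L+1$ of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
In junction $J$, the switches adjacent to the entrance indexed by $(x,z)$ are the $q$ solutions of $z=\zeta-\xi x$. Two distinct equations of this form have at most one common solution. Such a switch is adjacent to the exit indexed by $(x',z')$ if and only if $\xi(x+x')=z'-z-g_J(x')$. Since $x+x'\neq0$ for $x,x'\in S$, exactly one of them is. This proves property~1.

It follows that any two vertices of a junction are at distance at most $4$. Every vertex is within distance $L/2$ of a junction, and any two junctions are joined by a corridor, so the diameter is at most $2L+8$. The number of vertices is $b^2(L+1)+bq^2\le q^4(L+2)$.

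If $y$ is not a switch, it lies on a unique corridor. To reach a junction that contains neither end of this corridor, one must move to a switch, move to another corridor and traverse it. This takes at least $L+2$ steps, so properties~2 and~3 hold for $y$.

If $y$ is a switch, only its own junction is within distance $L$. The other junctions within distance $L+1$ belong to $\In(y)\cup\Out(y)$. The polynomials defining $\Out(v)$ and $\In(y)$ differ by a polynomial of degree $4$. Since $y\neq v$, those defining $\Out(v)$ and $\Out(y)$ differ by a nonzero polynomial of degree at most $3$. Thus at most $1+4+3$ junctions are counted in property~3.
\end{proof}

\begin{proposition}\label{prop:commuting}
Against $k$ cops, the commuting robber satisfies, for every $t\geq1$,
\[
\Prob(T\le t)\le\frac{83k}{m^2}\left\lceil\frac t{L+2}\right\rceil .
\]
\end{proposition}

\begin{proof}
Divide the robber's walk into \emph{laps} of $L+2$ steps. For a lap that begins at time $s$, write $x_j=X_{s+j}$ and $y_j=Y_{s+j+1}$ for $0\le j\le L+2$. Thus $y_j$ is the cop's position after he has seen $x_j$ and replied. The lap goes from an entrance $x_0$ of a junction $J$ to an entrance $x_{L+2}$ of a junction $J'$. Given $\cF_s$, the vertex $y_0$ is determined and $J'$ is uniform on $\cJ$, by property~1 of Lemma~\ref{lem:geometry}.

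Call the lap \emph{fatal} if $x_j\in\{y_{j-1},y_j\}$ for some $1\le j\le L+2$. If $T\le t$, then either $X_0\in N[Y_0]$ or one of the first $\lceil t/(L+2)\rceil$ laps is fatal. We prove two claims, with probabilities conditional on $\cF_s$.

\medskip\noindent\emph{Claim 1. If $y_0\notin J$, then the lap is fatal with probability at most $2/b$.}

In a fatal lap, $\dist(y_0,x_j)\le j$ for some $j$, and so $\dist(y_0,x_{L+2})\le L+2$. We show that $\dist(y_0,J')\le L$, which proves the claim by property~2.

This is clear if $y_0$ lies in $J'$ or on the robber's corridor. Otherwise, consider a shortest path from $y_0$ to $x_{L+2}$. If its last edge were in the corridor, the path would end with the whole corridor. Before that would come a switch of $J$, before the switch another vertex of $J$, and before that at least one more vertex, as $y_0\notin J$. The length would be at least $L+3$. So the last edge comes from a switch of $J'$. The vertex preceding this switch is also in $J'$, and it is at distance at most $L$ from $y_0$.

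\medskip\noindent\emph{Claim 2. If $y_0\neq x_0$, then the probability that the lap is fatal or that $y_{L+2}\in J'$ is at most $9/m$.}

By property~1, and since switches are pairwise nonadjacent, $N[y_0]$ contains at most one of the $q$ switches adjacent to $x_0$. So $x_1\in N[y_0]$ with probability at most $1/q$.

Suppose that $x_1\notin N[y_0]$, so that $x_1\notin\{y_0,y_1\}$. If the lap is fatal, then $\dist(y_1,x_j)\le j-1$ for some $j\geq2$, and hence $\dist(y_1,J')\le L+1$. The last inequality also holds if $y_{L+2}\in J'$. Given $\cF_{s+1}$, the vertex $y_1$ is determined and $J'$ is uniform on the $m$ elements of $\Out(x_1)$. By property~3, the inequality holds with probability at most $8/m$. This proves the claim.

\medskip
By property~2, $N[Y_0]$ meets the junction of $X_0$ with probability at most $2/b$. Together with Claim~1, this shows that the probability that $X_0\in N[Y_0]$ or that the first lap is fatal is at most $4/b$.

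Now let $i\geq2$, and suppose that $X_0\notin N[Y_0]$ and that lap $i$ is the first fatal one. Then $y_0\neq x_0$ in both lap $i-1$ and lap $i$. Either $y_0\notin J$ in lap $i$, or the event of Claim~2 occurs in both laps. The total probability is at most $2/b+(9/m)^2\le83/m^2$. Summing over the laps and the cops completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $n/D\geq81$. If $D\le9$, Bertrand's postulate gives a prime $q$ between $\sqrt n/4$ and $\sqrt n/2$. The polarity graph is then in $\cC(n,D)$, and \eqref{eq:polarity} implies \eqref{eq:lower}.

If $D\geq10$, take $L=\lfloor D/2\rfloor-4$, and let $q$ be the largest prime not exceeding $(n/D)^{1/4}$. Then $q\geq3$ and $G_{q,L}\in\cC(n,D)$. Moreover, $L+2\geq D/4$ and $m^2\geq q^2/9\geq\sqrt{n/D}/36$. So Proposition~\ref{prop:commuting} implies \eqref{eq:lower}.

Let $C'\geq3$ be an absolute constant for which \eqref{eq:lower} holds in these two cases. If $n/D\geq(4C')^2$, we use the graphs just chosen. The time $t=\lfloor\sqrt{nD}/(2C')\rfloor$ is at least $D$, so one cop has $\Prob(T>t)\geq1/2$, and $\E T=\Omega(\sqrt{nD})$.

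If $n/D<(4C')^2$, we use instead a motionless robber on a uniform vertex of a path with $D$ vertices. Then $\E T=\Omega(D)=\Omega(\sqrt{nD})$, and \eqref{eq:lower} holds trivially for $C\geq4C'$.
\end{proof}

A robber who chooses her initial vertex after the cops does at least as well as one who draws it at random. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the following bounds.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that, for all $2\le D\le n$,
\[
c\sqrt{nD}\le\sup_{G,\phi}\operatorname{ct}(G,\phi)\le C\sqrt{nD\ell_2},
\]
where $G$ ranges over $\cC(n,D)$ and $\phi$ over the kernels on $G$. Furthermore, for $0<p<1$ and $t\geq CD\ell_1\ell_2$,
\[
\frac{cp\sqrt{nD}}t\le\sup_{G,\phi}c_{p,t}(G,\phi)\le\left\lceil\frac{C\sqrt{nD\ell_2}}t\,\ln\frac1{1-p}\right\rceil .
\]
\end{corollary}

\subsection{Example: Cop and Drunk Robber game}\label{sec:drunk}

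The commuting robber crosses long corridors at full speed. A drunk robber cannot do this, and for her the contributions of the diameter and of the order add up instead of multiplying.

\begin{theorem}\label{thm:drunk}
There is an absolute constant $C$ such that, on any connected undirected graph with $n\geq2$ vertices, a cop who starts at distance $d$ from a drunk robber has a strategy with
\[
\E T\le d+6\sqrt{d\ln n}+C\sqrt n .
\]
\end{theorem}

The cop first gets within logarithmic distance, then within constant distance, and finally tries to capture. The first two stages follow Komarov and Winkler \cite{KW}, who use the Varopoulos--Carne bound in the same way and prove a four-step version of Lemma~\ref{lem:backtrack}. The main new ingredient is the ambush in Lemma~\ref{lem:ambush}.

We may assume that $n\geq8$, since there are finitely many smaller graphs and on each of them a motionless cop wins in finite expected time. Let $\deg x\in[1,n]$ be the number of moves available to the robber on $x$. Her walk is reversible with respect to $\deg$. The Varopoulos--Carne bound \cite{Carne,Varopoulos} states that, for $t\geq1$,
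\begin{equation}\label{eq:carne}
\Prob(X_t=z\mid X_0=x)\le2\sqrt{\frac{\deg z}{\deg x}}\,\exp\left(-\frac{\dist(x,z)^2}{2t}\right).
\end{equation}
Put $\kappa=8\ln n$. Distances between the players are measured between turns.

\begin{lemma}\label{lem:approach}
From distance $d$, the cop can reduce the distance to at most $4\kappa$ in expected time at most $d+2\sqrt{\kappa d}$.
\end{lemma}

\begin{proof}
By \eqref{eq:carne}, $\Prob(\dist(X_0,X_t)^2\geq v)\le2n^{3/2}e^{-v/(2t)}$. Integrating gives
\[
\E\big[\dist(X_0,X_t)^2\big]\le2t\big(1+\ln(2n^{3/2})\big)\le\kappa t .
\]
As long as the current distance $d_i$ exceeds $4\kappa$, the cop spends $d_i$ turns walking to the vertex that the robber occupies now. The new distance $d_{i+1}$ has conditional expectation at most $\sqrt{\kappa d_i}\le d_i/2$. The first walk lasts $d$ turns, and the later ones have total expected duration at most $\sqrt{\kappa d}\,(1+\frac12+\frac14+\cdots)$.
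\end{proof}

\begin{lemma}\label{lem:backtrack}
From any vertex $X_0=x$, we have $\dist(x,X_8)\le7$ with probability at least $\frac12n^{-1/3}$.
\end{lemma}

\begin{proof}
Let $\varepsilon=n^{-1/3}\le1/2$, and let $\delta(v)$ be the probability that a step from $v$ decreases the distance to $x$. Let $A_i$ be the event that $\dist(x,X_j)=j$ and $\delta(X_j)\le\varepsilon$ for all $1\le j\le i$. We claim that
\[
\Prob(A_i\text{ and }X_i=v)\le\varepsilon^i\deg v .
\]
This is clear for $i=0$. For $i\geq1$ we may assume that $\dist(x,v)=i$ and $\delta(v)\le\varepsilon$. Then $v$ has at most $\varepsilon\deg v$ neighbours at distance $i-1$ from $x$, and by induction each contributes at most $\varepsilon^{i-1}$. This proves the claim.

Summing over $v$ gives $\Prob(A_7)\le\varepsilon^7n^2\le1/2$. If $A_7$ fails, consider the first $j\le7$ for which $A_j$ fails. Either $\dist(x,X_j)<j$ already, or the next step moves towards $x$ with conditional probability more than $\varepsilon$. Both outcomes imply $\dist(x,X_8)\le7$.
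\end{proof}

\begin{lemma}\label{lem:ambush}
Let $R=\lceil24\sqrt n\rceil$. From distance at most $7$, the cop can capture within $2R$ turns with probability at least $1/4$.
\end{lemma}

\begin{proof}
Call a time $t\in\{0,\dots,2R-1\}$ \emph{heavy} if $|N[X_t]|\geq\sqrt n$, and \emph{light} otherwise. Let $A$ be the event that at least $R$ times are light. It depends only on the robber's walk. We compare two strategies.

In the \emph{chase}, the cop always steps along a shortest path to the robber, so the distance never increases. At a light time before the capture, the next turn ends in a capture or reduces the distance by two with conditional probability at least $n^{-1/2}$. There can be at most four such turns. Hence the expected number of light times before the capture is at most $4\sqrt n$. By Markov's inequality, the chase succeeds within $2R$ turns with probability at least $\Prob(A)-4\sqrt n/R$.

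In the \emph{ambush}, the cop draws $i$ uniformly from $\{1,\dots,R\}$ and chases until the $i$-th heavy time $t$, if there is one. He then draws $y$ uniformly from $N[X_t]$ and reaches it by time $t+8$. He waits there, and steps onto the robber as soon as he can.

Fix a walk of the robber for which $A$ fails, so that there are at least $R$ heavy times. The ambush succeeds by turn $2R$ if $y\in N[X_{t'}]$ for some $t'$ with $t+8\le t'<2R$. For a given $y$, it can thus fail only if $t$ is one of the last eight times below $2R$ at which $y\in N[X_t]$. So at most $8n$ pairs $(t,y)$ fail, and each is drawn with probability at most $1/(R\sqrt n)$. The ambush therefore succeeds with probability at least $1-\Prob(A)-8\sqrt n/R$.

The two success probabilities add up to at least $1/2$. The cop chooses between the strategies with a fair coin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drunk}]
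The cop first applies Lemma~\ref{lem:approach}, at an expected cost of at most $d+6\sqrt{d\ln n}$ turns.

Then, while the distance is at least $8$, he plays blocks of eight turns. In each block he follows a shortest path to the vertex that the robber occupied at its beginning. A block never increases the distance, and by Lemma~\ref{lem:backtrack} it decreases the distance with probability at least $\frac12n^{-1/3}$. This stage takes expected time $O(n^{1/3}\ln n)=O(\sqrt n)$.

Finally, he applies Lemma~\ref{lem:ambush}. If this fails, the distance is at most $7+4R=O(\sqrt n)$, and he starts again from the first stage. Conditionally on the past, each repetition has expected duration $O(\sqrt n)$ and succeeds with probability at least $1/4$. The theorem follows.
\end{proof}

\begin{corollary}\label{cor:drunk}
For $2\le D\le n$, the maximum of $\operatorname{ct}(G,\phi)$ over $G\in\cC(n,D)$, with $\phi$ the drunk kernel on $G$, is $\Theta(D+\sqrt n)$.
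\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:drunk}, since $2\sqrt{d\ln n}\le d+\ln n$. A path with $D$ vertices gives the lower bound $\Omega(D)$, because a turn reduces the distance by at most two. For large $n$, inequality \eqref{eq:polarity} gives the lower bound $\Omega(\sqrt n)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We asked how hard a Markovian robber can be to capture. On connected undirected graphs of order at most $n$ and diameter at most $D$, the worst expected capture time is $\sqrt{nD}$ up to a factor $O(\sqrt{\ell_2})$, while for the drunk robber it is $\Theta(D+\sqrt n)$. The upper bound covers all oblivious robbers and the lower bound uses a known kernel. So, in the worst case, giving the robber memory or hiding her law gains her at most a factor $O(\sqrt{\ell_2})$.

The main remaining question is whether this factor is necessary. It is bounded when $D$ is proportional to $n$. In our proof it comes from the number of steps that the recurrence \eqref{eq:fibonacci} needs to exceed $r\Lambda$. We have also not determined the worst $(p,t)$-cop number for horizons shorter than $CD\ell_1\ell_2$, nor whether the term $\sqrt{d\ln n}$ in Theorem~\ref{thm:drunk} is needed.

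Finally, our use of slacks relies on the cop being able to follow the robber's route backwards. The GPCR model also includes directed and temporal graphs, on which this may be impossible. It would be interesting to know what replaces $\sqrt{nD}$ in those games.

\begin{thebibliography}{99}

\bibitem{Adler}
M.~Adler, H.~R\"acke, N.~Sivadasan, C.~Sohler, and B.~V\"ocking.
Randomized pursuit-evasion in graphs.
\emph{Combinatorics, Probability and Computing}, 12(3):225--244, 2003.

\bibitem{AF}
M.~Aigner and M.~Fromme.
A game of cops and robbers.
\emph{Discrete Applied Mathematics}, 8(1):1--12, 1984.

\bibitem{Carne}
T.~K. Carne.
A transmutation formula for Markov chains.
\emph{Bulletin des Sciences Math\'ematiques}, 109:399--405, 1985.

\bibitem{Erde}
J.~Erde.
A proof of the weak Meyniel conjecture.
arXiv:2611.36721, 2026.

\bibitem{ERS}
P.~Erd\H{o}s, A.~R\'enyi, and V.~T. S\'os.
On a problem of graph theory.
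\emph{Studia Scientiarum Mathematicarum Hungarica}, 1:215--235, 1966.

\bibitem{Geneson}
J.~Geneson.
The weak Meyniel conjecture is true.
Preprint, November 2026.

\bibitem{KP}
A.~Kehagias and P.~Pra\l{}at.
Some remarks on cops and drunk robbers.
\emph{Theoretical Computer Science}, 463:133--147, 2012.

\bibitem{KW}
N.~Komarov and P.~Winkler.
Capturing the drunk robber on a graph.
\emph{The Electronic Journal of Combinatorics}, 21(3):P3.30, 2014.

\bibitem{NW}
R.~Nowakowski and P.~Winkler.
Vertex-to-vertex pursuit in a graph.
\emph{Discrete Mathematics}, 43(2--3):235--239, 1983.

\bibitem{Quilliot}
A.~Quilliot.
\emph{Jeux et points fixes sur les graphes}.
Th\`ese de 3\`eme cycle, Universit\'e de Paris VI, 1978.

\bibitem{SDL}
F.~Simard, J.~Desharnais, and F.~Laviolette.
General Cops and Robbers games with randomness.
arXiv preprint, April 2020.

\bibitem{Varopoulos}
N.~Th. Varopoulos.
Long range estimates for Markov chains.
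\emph{Bulletin des Sciences Math\'ematiques}, 109:225--252, 1985.

\end{thebibliography}

\end{document}
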